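# The Diagnostic Value of Silver Labels: Sharp AUC Contraction under Independent Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In gold–silver labeling, a score ranks a model's predictions for expert review, and cheap silver labels are used to move likely mistakes toward the top. Recent work asserts that every update rewarding silver disagreement raises the AUC between an imperfect score and the mistakes. We show that this is false, and determine how much improvement can be guaranteed. Silver errors are assumed independent across instances. Their rates, given the gold labels, are arbitrary but at most a known $\bar e<1/2$.

With $m$ silver labels on each instance, the best factor by which expected $1-\mathrm{AUC}$ can be multiplied on every large pool is exactly $\{4\bar e(1-\bar e)\}^m$. An explicit rule attains it for every baseline ranking, up to $2mn$ misordered pairs on $n$ instances. The rule uses no gold labels, calibration or difficulty model. The matching lower bound holds even when the data distribution is known. We also find the optimal exponential rate when silver labels are allocated adaptively under an expected budget. Finally, with one label per instance, a rule that is safe at every noise level cannot guarantee any constant-factor gain.

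## 1. Introduction

### 1.1. Motivation and Our Contributions

Expert *gold labels* are scarce, so they should go to the instances that a model gets wrong. Uncertainty scores locate those instances imperfectly. A noisy *silver label* offers a second opinion, since disagreement with the prediction suggests a mistake. The collaborative adaptive labeling (CAL) framework (Anonymous) calls this the *diagnostic role* of silver labels and measures it by the AUC between the sampling score and the mistake indicator.

Proposition 5.4 of that paper states that raising the score on disagreement and lowering it on agreement strictly improves any imperfect AUC, whatever the step sizes. Such a guarantee would be valuable, because the score may be miscalibrated and silver error rates are hard to learn. However, the statement gives no rate, and it is incorrect (Section 3.2). We ask for the strongest true statement of this kind. Our answer has three parts, all under the independent, bounded noise of Section 2.

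First, we introduce the *riffle update* in Section 3. It splits the ranking into a disagreement queue and an agreement queue, gives the former a data-dependent head start, and then alternates between them. For every ranking and every set of mistakes, one round multiplies the expected number of misordered pairs by at most $4\bar e(1-\bar e)$, up to an additive $2n$ (Theorem 4.1).

Second, we prove lower bounds. With equally many silver labels on each instance, no rule guarantees a smaller factor, even given a calibrated score and the exact noise rate (Theorem 4.2). With adaptive allocation, we determine the best factor up to a constant depending only on $\bar e$ (Theorem 4.3).

Third, we show that the noise bound cannot be dispensed with. For one label per instance, we prove a trade-off between performance on noisy and on noiseless labels, and the riffle update attains its endpoint (Theorem 4.4).

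### 1.2. Related Literature

**Combining tests with known distributions.** When the joint law is known, ranking by likelihood ratio gives the optimal ROC curve (see Barreno et al., 2007). The closest earlier result is the formula of Barrett et al. (1998). It writes the optimal $1-\mathrm{AUC}$ as a weighted integral of $|\mathbb E_0L^{1/2+\mathrm it}|^2$, where $L$ is the likelihood ratio. The factor $4e(1-e)$ follows from it when the baseline is already the likelihood ratio and the noise rate $e$ is known and constant. Arıkan (1996) gives related bounds for guessing one hidden item under a known law. Our upper bound needs no law for the mistakes, and applies to an arbitrary ranking.

**Ranking with noisy labels.** Class-conditional noise preserves the optimal ranking (Menon et al., 2015). Instance-dependent noise generally does not, and Menon et al. (2016) recover AUC consistency by tying the noise to the class probability. We assume only a bound on the noise, in the manner of Massart and Nédélec (2006). Our benchmark is the given ranking rather than the Bayes ranking, with loss measured on a fixed pool as in Ailon and Mohri (2008).

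**Sequential methods.** Our analysis uses the cumulative-sum statistics of Page (1954). The adaptive upper bound combines the riffle update with Wald's (1945) sequential test.

## 2. Problem Setup

Fix $n$ instances with their features, baseline scores, predictions $\hat Y_i$ and unobserved gold labels $Y_i$. Number them in baseline order, so that instance 1 has the highest priority. Let $W_i=\mathbf 1\{\hat Y_i\ne Y_i\}$, $H=\{i:W_i=1\}$ and $k=|H|$.

A ranking is a permutation $\sigma$, where $\sigma_i$ is the position of instance $i$. Its number of misordered pairs is
$$K(\sigma,H)=\#\{(i,j):i\in H,\ j\notin H,\ \sigma_j<\sigma_i\}=\sum_{i\in H}\sigma_i-\frac{k(k+1)}2. \tag{1}$$
We write $K_0$ for the baseline value. For $0<k<n$, we have $1-\mathrm{AUC}=K/\{k(n-k)\}$.

This loss also measures labeling accuracy. Suppose the top $b$ instances are escalated and the others keep their predictions. An ideal ranking leaves $(k-b)_+$ mistakes. A mistake at position $\sigma_i$ survives for exactly $\sigma_i$ values of $b\in\{0,\dots,n\}$. By (1), $K$ is therefore the excess number of surviving mistakes, summed over all gold budgets.

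We record a silver label as a *sign*: $+1$ if it disagrees with the prediction and $-1$ otherwise. A sign of instance $i$ is *wrong* if it differs from $2W_i-1$. In the following assumptions the pool, including its gold labels, is held fixed.

**Assumption 2.1 (Independence across instances).** The sign sequences of different instances are independent.

**Assumption 2.2 (Bounded noise).** Given the earlier signs of its instance, each sign is wrong with probability at most $\bar e<1/2$.

These are the pool versions of Assumptions 5.2–5.3 of the CAL paper, as used in its Appendix C.2. Put
$$\gamma=1-2\bar e,\qquad \theta=(1-\bar e)/\bar e\quad(\text{when }\bar e>0),$$
so that $1-\gamma^2=4\bar e(1-\bar e)$.

A *procedure* outputs a ranking from the features, scores, predictions and silver labels, possibly using randomization. It has **factor $c\ge0$ at level $\bar e$** if
$$\mathbb E K(\sigma,H)\le cK_0+o(n^2),$$
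uniformly over all pools and all noise laws satisfying the two assumptions. The parameters $\bar e$ and $m$ stay fixed as $n\to\infty$.

## 3. Re-ranking with Silver Labels

This section gives the intuition for our rule (Section 3.1), explains why fixed steps fail (Section 3.2), and defines the rule (Section 3.3).

### 3.1. Warm-up: Rare Mistakes

Suppose mistakes are rare and every error rate equals $e$. Ahead of instance $i$ there are about $ei$ disagreements and $(1-e)i$ agreements. Now serve these two queues alternately. A mistake at position $i$ moves to about $2ei$ with probability $1-e$, and to about $2(1-e)i$ with probability $e$. Its expected position is about $4e(1-e)i$.

This heuristic uses no mistake probabilities. The difficulty is to keep its conclusion when mistakes are common and error rates vary. The observed disagreement rate then no longer identifies the mistake rate.

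### 3.2. Motivation: Fixed Steps Can Hurt

**Example 3.1.** Let the score $U$ take two values $u_0<u_1$, with
$$\mathbb P(U=u_1\mid W=1)=\mathbb P(U=u_0\mid W=0)=1-\varepsilon.$$
Counting ties as one half, its AUC is $1-\varepsilon$. Let silver errors be independent with rate $e\in(0,1/2)$. Add $\delta^+$ on disagreement and subtract $\delta^-$ on agreement, where $\delta^++\delta^->u_1-u_0$.

Every disagreement now outranks every agreement. A mistake and a correct prediction are misordered whenever both silver labels are wrong, so the new AUC is at most $1-e^2$. For $0<\varepsilon<e^2$ this contradicts Proposition 5.4 of the CAL paper. As $\varepsilon\to0$, the loss grows by an unbounded factor.

CAL's posterior update fails on the same example if the prediction model is miscalibrated. Let the model report mistake probabilities $0<u_0<u_1<e$ with odds ratio below $\{(1-e)/e\}^2$. The updated probabilities stay below $1/2$, and all disagreements again come first.

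### 3.3. The Riffle Update

Fix $\lambda\in[0,1]$ and collect one sign $s_i$ per instance. With $S_j=\sum_{i\le j}s_i$ and $S_0=0$, define
$$A=\max_{0\le j\le n}(S_j-\lambda j),\qquad B=\max_{0\le j\le n}(S_j+\lambda j),\qquad h=\frac{A+B}2 .$$
The **riffle update** sorts the instances in increasing order of the key
$$i-s_i\,(h-S_i), \tag{2}$$
breaking ties by baseline order.

Since $h\ge S_i$, disagreement never increases the key and agreement never decreases it. The update is thus additive, as in CAL, but acts on ranks with steps determined by the whole pool.

The $j$th disagreement has key $2j-h$, and the $j$th agreement has key $2j+h$. The rule therefore takes about $h$ disagreements and then alternates between the queues, in $O(n)$ time. With $m$ labels per instance, we apply it $m$ times, each time to the current ranking with fresh signs.

## 4. Theoretical Investigation

We treat uniform allocation in Section 4.1, adaptive allocation in Section 4.2, and knowledge of the noise level in Section 4.3. Proofs are in Appendix B.

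### 4.1. The Sharp Contraction Factor

**Theorem 4.1 (Contraction for every pool).** *Under Assumptions 2.1–2.2, let $0\le\lambda\le\gamma$. For every baseline ranking and every $H$, the ranking $\sigma$ obtained after $m$ riffle updates satisfies*
$$\mathbb EK(\sigma,H)\le(1-\gamma\lambda)^mK_0+2mn .$$
*In particular, for $\lambda=\gamma$ and $0<k<n$,*
$$\mathbb E[1-\mathrm{AUC}]\le\{4\bar e(1-\bar e)\}^m(1-\mathrm{AUC}_0)+2m\Big(\frac1k+\frac1{n-k}\Big).$$

A conservative noise bound still gives geometric improvement. The choice $\lambda=0$ needs no noise bound and has factor 1 at every level.

One might expect a correct probability model to permit a stronger guarantee. It does not.

**Theorem 4.2 (Lower bound with a known distribution).** *Fix $\bar e\in(0,1/2)$, an integer $m\ge1$ and $\varepsilon>0$. There is a finitely supported instance distribution, with baseline score equal to the true conditional mistake probability, that has the following property. Draw $n$ instances independently, and give each $m$ independent silver labels with error rate exactly $\bar e$. Then every procedure, even one knowing the distribution, satisfies*
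$$\mathbb EK(\sigma,H)\ge(1-\varepsilon)\{4\bar e(1-\bar e)\}^m\,\mathbb EK_0,$$
*and $\mathbb EK_0$ is a positive constant times $n(n-1)$.*

A guarantee for every pool can be averaged over this distribution. Hence **the smallest factor achievable with $m$ labels on each instance is exactly $\{4\bar e(1-\bar e)\}^m$**. In this worst-case sense, correct prediction and difficulty models add nothing to the baseline order and the number $\bar e$.

### 4.2. Adaptive Allocation of Silver Labels

CAL may also choose where to buy each silver label. Consider procedures that make these choices adaptively and buy at most $mn$ labels in expectation on every pool. Let $c_{\rm ad}(m)$ be the infimum of their factors at level $\bar e$.

**Theorem 4.3 (Adaptive rate).** *For $\bar e\in(0,1/2)$ and every real $m>0$,*
$$\theta^{-\gamma m}\le c_{\rm ad}(m)\le4\,\theta^{-\lfloor\gamma m\rfloor}.$$

The optimal exponent per label is thus $\gamma\log\theta$ with adaptive allocation, against $-\log(1-\gamma^2)$ with uniform allocation. As $\gamma\to0$, the ratio of these exponents tends to 2.

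### 4.3. The Price of Guarding against Noise

**Theorem 4.4 (Trade-off between noise levels).** *Consider procedures using one silver label per instance. Let $e\in(0,1/2)$ and $x\in(0,1]$. If a procedure has factor $e(1-e)(1+x)^2/x$ at level $e$, then any factor it has at level $0$ is at least $e(1+x)$.*

At $x=1$, a procedure that is optimal at level $e$ has factor at least $2e$ on noiseless labels. The riffle update with $\lambda=1-2e$ attains both values: apply Theorem 4.1 with $\gamma=\lambda$ and with $\gamma=1$.

At $x=e/(1-e)$, a procedure that is merely safe at level $e$, meaning that it has factor 1, has factor at least $e/(1-e)$ on noiseless labels. Letting $e\uparrow1/2$ shows that a procedure safe at every level has no factor below 1, even when the silver labels happen to be perfect.

## 5. Limitations

The results concern expected ranking loss, which averages over gold budgets. They do not promise improvement at each budget, and do not cover re-ranking after gold labels arrive. We do not claim that the remainder in Theorem 4.1 or the constant in Theorem 4.3 is optimal.

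## Impact Statement

This work is theoretical. Its guarantees may fail when labelers make shared errors across instances or are systematically wrong on some of them.

## References

Ailon, N. and Mohri, M. An efficient reduction of ranking to classification. *COLT*, 2008.

Anonymous. Collaborative adaptive labeling with imperfect labelers and selective expert escalation. Manuscript under review at ICML.

Arıkan, E. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 42(1), 1996.

Barreno, M., Cárdenas, A. A., and Tygar, J. D. Optimal ROC curve for a combination of classifiers. *NIPS*, 2007.

Barrett, H. H., Abbey, C. K., and Clarkson, E. Objective assessment of image quality. III. ROC metrics, ideal observers, and likelihood-generating functions. *Journal of the Optical Society of America A*, 15(6), 1998.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.

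Menon, A. K., van Rooyen, B., Ong, C. S., and Williamson, R. C. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

Menon, A. K., van Rooyen, B., and Natarajan, N. Learning from binary labels with instance-dependent corruption. arXiv:1605.00751, 2016.

Page, E. S. Continuous inspection schemes. *Biometrika*, 41, 1954.

Wald, A. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2), 1945.

## A. Multiclass Extension

With any number of classes, a correct silver label disagrees with the prediction exactly when $W_i=1$. A wrong sign therefore requires a wrong silver label. Theorem 4.1 applies unchanged whenever multiclass silver labels are independent across instances and have conditional error probability at most $\bar e$. No confusion matrix is needed.

## B. Proofs

### B.1. Proof of Theorem 4.1

It suffices to treat $m=1$. Given all earlier rounds, the current ranking is fixed, and the next signs are independent with error rates at most $\bar e$. The general bound then follows by induction.

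Steps 1–3 hold for every sign vector. Unmarked sums run over $i=1,\dots,n$, and $\Delta f_i=f_i-f_{i-1}$.

**Step 1: Compare positions with keys.** At most $j+h$ disagreements precede the $j$th agreement, so its position is at most its key $2j+h$. At most $(j-h)_+$ agreements precede the $j$th disagreement, so its position is at most
$$j+(j-h)_+=(2j-h)+(h-j)_+.$$
Since $\sum_{j\ge1}(h-j)_+\le h^2/2$, equations (1) and (2) give
$$K(\sigma,H)-K_0\le\frac{h^2}2-\sum_{i\in H}s_i(h-S_i). \tag{3}$$

**Step 2: Split each step into two weights.** For $0\le j\le n$, define
$$F_j=A-S_j+\lambda j,\qquad G_j=B-S_j-\lambda j,$$
$$a_j=\min_{v\le j}F_v,\qquad b_j=\min_{v\ge j}G_v .$$
Both $F$ and $G$ have minimum zero. Put
$$p_j=\tfrac12(F_j-a_j+b_j),\qquad q_j=\tfrac12(G_j-b_j+a_j).$$
Then $p_j,q_j\ge0$ and $p_j+q_j=h-S_j$.

If $\lambda>0$, let $t=(B-A)/(2\lambda)$. If $\lambda=0$, let $t$ be a maximizer of $S$. In both cases,
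$$B-A=2\lambda t,\qquad F_j-G_j=2\lambda(j-t).$$
Moreover, $F$ vanishes at some index at most $t$, and $G$ vanishes at some index at least $t$. For $\lambda>0$ this follows from the second identity and $F,G\ge0$. For $\lambda=0$, both vanish at $t$.

Thus $a_j=0$ for $j\ge t$, and $b_j=0$ for $j\le t$. Let $r_j=\min(p_j,q_j)\ge0$. Since $p_j-q_j=\lambda(j-t)-a_j+b_j$, we obtain
$$p_j=r_j+\lambda(j-t)_++b_j,\qquad q_j=r_j+\lambda(t-j)_++a_j. \tag{4}$$
Next,
$$\begin{aligned}
\sum_{i\in H}(i-t)_++\sum_{i\notin H}(t-i)_+&=\sum_{i\in H}(i-t)+\sum(t-i)_+\\
&\ge\sum_{i\in H}(i-t)+\sum_{i=1}^k(t-i)=K_0 .
\end{aligned}$$
Writing $R=\sum r_i$, we conclude from (4) that
$$\sum_{i\in H}p_i+\sum_{i\notin H}q_i\ge\lambda K_0+R. \tag{5}$$

**Step 3: Cancel the quadratic term.** We claim that
$$\sum s_iq_i+\lambda R\ge h^2/2-n. \tag{6}$$
By (4), $R\ge\sum(q_i-a_i)-\lambda t^2/2$. Using $\Delta G_i=-(s_i+\lambda)$ and $\Delta F_i=-(s_i-\lambda)$, we get
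$$\sum s_iq_i+\lambda R\ge\frac12\sum\big(-G_i\Delta G_i+b_i\Delta G_i-a_i\Delta F_i\big)-\frac{\lambda^2t^2}2. \tag{7}$$
We bound the three sums in turn. As $G_0=B$,
$$-\sum G_i\Delta G_i=\tfrac12(B^2-G_n^2)-\tfrac12\sum(s_i+\lambda)^2 .$$

For the second sum, $b_0=0$, $b_n=G_n$, and $G_{i-1}=b_{i-1}$ whenever $\Delta b_i\ne0$. Summation by parts gives
$$\sum b_i\Delta G_i=G_n^2-\sum b_{i-1}\Delta b_i\ge G_n^2/2 .$$

For the third, $a_0=F_0=A$, $a_n=0$, and $F_i=a_i$ whenever $\Delta a_i\neq0$. Hence
$$-\sum a_{i-1}\Delta F_i=A^2+\sum a_i\Delta a_i\ge A^2/2 .$$
If $\Delta a_i\ne0$, then $s_i=1$ and $|\Delta a_i|\le|\Delta F_i|=1-\lambda$. Replacing $a_{i-1}$ by $a_i$ on the left therefore loses at most $(1-\lambda)^2\mathbf 1\{s_i=1\}$ per term.

The right side of (7) is consequently at least
$$\frac{A^2+B^2}4-\frac{\lambda^2t^2}2-\sum\Big\{\frac{(s_i+\lambda)^2}4+\frac{(1-\lambda)^2}2\mathbf 1\{s_i=1\}\Big\}.$$
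The first two terms combine to $h^2/2$, because $\lambda t=(B-A)/2$. Each summand is convex in $\lambda$ and at most 1 at $\lambda=0$ and $\lambda=1$. This proves (6).

Substituting $h-S_i=p_i+q_i$ in (3) and applying (6) yields
$$K(\sigma,H)-K_0\le\lambda R+n-\sum_{i\in H}s_ip_i+\sum_{i\notin H}s_iq_i. \tag{8}$$

**Step 4: Average over the noise.** Change one sign $s_i$ from $-1$ to $+1$. The quantities
$$F_i-a_i=\max_{v\le i}\sum_{v<l\le i}(\lambda-s_l),\qquad G_i-b_i=\max_{v\ge i}\sum_{i<l\le v}(s_l+\lambda)$$
each change by at most 2. The same holds for
$$a_i=A-\max_{v\le i}(S_v-\lambda v),\qquad b_i=B-\max_{v\ge i}(S_v+\lambda v),$$
since each is a difference of two maxima that increase by amounts in $[0,2]$. So $p_i$ and $q_i$ change by at most 2.

Let $\xi_i=(2W_i-1)s_i$. Let $f_i=p_i$ for $i\in H$, and $f_i=q_i$ otherwise. Condition on all signs except $s_i$. Then $\xi_i$ has mean at least $\gamma$ and variance at most 1. Also, $f_i$ is a nonnegative affine function of $\xi_i\in\{\pm1\}$ with slope in $[-1,1]$. The conditional covariance of $\xi_i$ and $f_i$ is thus at least $-1$, which gives
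$$\mathbb E[\xi_if_i]\ge\gamma\,\mathbb Ef_i-1.$$
The last two terms of (8) equal $-\sum\xi_if_i$. Taking expectations and using (5),
$$\mathbb EK(\sigma,H)-K_0\le-\gamma\lambda K_0-(\gamma-\lambda)\mathbb ER+2n\le-\gamma\lambda K_0+2n. \qquad\square$$

### B.2. Proof of Theorem 4.2

The construction is a distribution that silver labels merely rescale, apart from boundary effects.

**Step 1: The distribution.** Take an integer $L>m$, a feature $X\in\{1,\dots,L\}$, the prediction $\hat Y=0$ and $Y=W$. With a normalizing constant $\alpha$, set
$$\mathbb P(X=j,W=1)=\alpha\theta^{-j},\qquad\mathbb P(X=j,W=0)=\alpha\theta^{j}.$$
The baseline score is $\mathbb P(W=1\mid X)=1/(1+\theta^{2X})<1/2$, with ties broken by order of drawing. Define
$$Q(L)=\sum_{j,j'=1}^L\theta^{-|j-j'|}.$$
The baseline misorders a given pair of draws with probability $\alpha^2Q(L)$. Hence $\mathbb EK_0=\binom n2\alpha^2Q(L)$.

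**Step 2: The posterior.** Let $D$ be the number of disagreements on an instance, and put $\rho=2\sqrt{\bar e(1-\bar e)}$. Then
$$\mathbb P(X=j,D=d,W=w)=\alpha\binom md\Big(\frac\rho2\Big)^m\theta^{(1-2w)(j-d+m/2)}.$$
With $V=X-D+m/2$, the posterior odds of a mistake given $X$ and the signs are $\theta^{-2V}$. Also, for some $f\ge0$,
$$\mathbb P(V=v,W=w)=f(v)\,\theta^{(1-2w)v}.$$
For each of the $L-m$ values $v=m/2+1,\dots,L-m/2$, every $d\in\{0,\dots,m\}$ contributes. At these values $f(v)=\alpha\rho^m$.

**Step 3: The loss of any ranking.** Given all observations and the procedure's randomness, the $W_i$ are independent, with posterior means $\eta_i$, say. Whichever way a pair $i,i'$ is ordered, it is misordered with conditional probability at least
$$\min\{\eta_i(1-\eta_{i'}),\ \eta_{i'}(1-\eta_i)\}.$$
The expectation of this minimum is
$$\sum_{v,v'}f(v)f(v')\,\theta^{-|v-v'|}\ge\alpha^2\rho^{2m}Q(L-m).$$
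Therefore
$$\mathbb EK(\sigma,H)\ge\rho^{2m}\,\frac{Q(L-m)}{Q(L)}\,\mathbb EK_0.$$
As $L\to\infty$, $Q(L)/L$ tends to $\sum_{d\in\mathbb Z}\theta^{-|d|}\in(0,\infty)$. The ratio therefore exceeds $1-\varepsilon$ for large $L$. $\square$

### B.3. Proof of Theorem 4.3

#### B.3.1. Upper Bound

Let $\ell=\lfloor\gamma m\rfloor$. If $\ell=0$, keep the baseline. Otherwise, query each instance until the sum of its signs reaches $\pm\ell$, and record the sign of that sum.

For one instance, let $Z_j$ be the number of correct signs minus the number of wrong signs after $j$ queries. By Assumption 2.2, $Z_j-\gamma j$ is a submartingale and $\theta^{-Z_j}$ is a supermartingale. Optional stopping for the first process bounds the expected number of queries by $\ell/\gamma\le m$. For the second, it shows that the recorded sign is wrong with a probability $\beta$ satisfying
$$\beta\theta^\ell+(1-\beta)\theta^{-\ell}\le1.$$
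Thus $\beta\le1/(1+\theta^\ell)$.

The recorded signs are independent across instances. By Theorem 4.1, one riffle update tuned to this noise level has factor $4\theta^\ell/(1+\theta^\ell)^2\le4\theta^{-\ell}$. $\square$

#### B.3.2. Lower Bound

Fix $\varepsilon\in(0,1/2)$, and fix the features, predictions and baseline scores. Draw the $W_i$ independently with means
$$\eta_i=\frac{\varepsilon^2}{\max(i/n,\varepsilon)}\le\varepsilon .$$
Let all silver errors be independent with rate $\bar e$. Then $\mathbb EK_0\le\sum i\eta_i\le\varepsilon^2n^2$.

Let $N_i$ be the number of signs bought for instance $i$, and let $Z_i$ now denote their sum. Under $W_i=1$ against $W_i=0$, the likelihood ratio of the whole transcript is $\theta^{Z_i}$. This is because the other instances and the procedure's randomness are independent of $W_i$.

Given $W_i=0$, the running value of $Z_i+\gamma N_i$ is a martingale with bounded increments. The total number of queries has finite mean, so
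$$\mathbb E[Z_i\mid W_i=0]=-\gamma\,\mathbb E[N_i\mid W_i=0].$$
Put $C_i=\log(n/\sigma_i)+\gamma N_i\log\theta\ge0$. By change of measure and Jensen's inequality,
$$\begin{aligned}
\mathbb E[\sigma_i\mid W_i=1]&=\mathbb E[\sigma_i\theta^{Z_i}\mid W_i=0]\\
&\ge n\exp\{-\mathbb E[C_i\mid W_i=0]\}\ \ge\ n\exp\Big\{-\frac{\mathbb EC_i}{1-\varepsilon}\Big\}.
\end{aligned}$$
Since $\sigma$ is a permutation and $\log n!\ge n\log n-n$, the budget gives $n^{-1}\sum\mathbb EC_i\le1+\gamma m\log\theta$. The inequality of arithmetic and geometric means now yields
$$\mathbb E\sum_{i\in H}\sigma_i\ge n^2\exp\Big\{\frac1n\sum\log\eta_i-\frac{1+\gamma m\log\theta}{1-\varepsilon}\Big\}.$$
As $n\to\infty$, Riemann sums give
$$\frac1n\sum\log\eta_i\to2\log\varepsilon+1-\varepsilon,\qquad\frac1n\sum\eta_i\to\varepsilon^2\Big(1+\log\frac1\varepsilon\Big).$$
Also $\mathbb E[k(k+1)]=(\sum\eta_i)^2+O(n)$. By (1), any factor $c$ of the procedure satisfies
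$$c\ge\exp\Big\{1-\varepsilon-\frac{1+\gamma m\log\theta}{1-\varepsilon}\Big\}-\frac{\varepsilon^2}2\Big(1+\log\frac1\varepsilon\Big)^2 .$$
Letting $\varepsilon\to0$ gives $c\ge\theta^{-\gamma m}$. $\square$

### B.4. Proof of Theorem 4.4

Write $\theta=(1-e)/e$ and $c=e(1-e)(1+x)^2/x$. We may assume $x<1$. Indeed, $c$ is smallest at $x=1$, so that case follows by letting $x\uparrow1$.

Take $n=2N$ and $T=\{1,\dots,N\}$, and fix the features, predictions and scores. We use several random choices of $H$ and of the error rates, and the uniform guarantee can be averaged over each. In all of them, the signs are marginally independent, with
$$\mathbb P(s_i=1)=1-e\quad(i\le N),\qquad\mathbb P(s_i=1)=e\quad(i>N). \tag{9}$$
The joint law of $(s,\sigma)$ is therefore the same throughout.

Let $v_i=\sigma_i-N-\frac12$. For $J\subseteq T^c$ and $J'\subseteq T$, equation (1) gives
$$K\big(\sigma,(T\setminus J')\cup J\big)=K(\sigma,T)+\sum_{i\in J}v_i-\sum_{i\in J'}v_i-\frac{(|J|-|J'|)^2}2. \tag{10}$$
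For $y\in[0,1]$, let $I_y=\{N+1,\dots,N+\lfloor yN\rfloor\}$ and
$$R_\pm(y)=\frac2{N^2}\,\mathbb E\sum_{i\in I_y}v_i\mathbf 1\{s_i=\pm1\}.$$
Limits below are taken as $N\to\infty$ with the other parameters fixed.

**Step 1: A perfect baseline.** The choice $H=T$, with all error rates $e$, gives (9) and $K_0=0$. Hence $\mathbb EK(\sigma,T)=o(N^2)$.

Apply (10) with $J'=\emptyset$, and with $J$ consisting of the disagreements in $I_y$ and the agreements in $I_z$. The left side is nonnegative, so Jensen's inequality gives
$$R_+(y)+R_-(z)\ge\{ey+(1-e)z\}^2-o(1). \tag{11}$$
Taking $z=0$ shows that $\liminf R_+(y)\ge0$.

**Step 2: Hidden mistakes.** Fix $0<\eta\le1/\theta$. Let $J$ contain each element of $I_z$ independently with probability $\eta$, and take $H=T\cup J$. On $I_z\setminus J$ use the error rate
$$\frac{e-\eta(1-e)}{1-\eta}\in[0,e],$$
and elsewhere use $e$. The signs again follow (9).

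Given $(s,\sigma)$, an index $i\in I_z$ lies in $J$ with probability $\eta\theta^{s_i}$. Applying (10) to $\sigma$ and to the baseline,
$$\frac2{N^2}\mathbb EK(\sigma,H)=\eta\{\theta R_+(z)+\theta^{-1}R_-(z)\}-\eta^2z^2+o(1),$$
$$\frac2{N^2}\mathbb EK_0=\eta(1-\eta)z^2+o(1).$$
Use the factor $c$, divide by $\eta$, take the upper limit in $N$, and let $\eta\to0$. Since $R_\pm$ do not depend on $\eta$, this gives
$$\theta R_+(z)+\theta^{-1}R_-(z)\le cz^2+o(1). \tag{12}$$

**Step 3: A recursion across scales.** Eliminating $R_-(z)$ from (11) and (12),
$$R_+(y)\ge\{ey+(1-e)z\}^2-\theta cz^2+\theta^2R_+(z)-o(1).$$
For $y>0$, put $g(y)=\liminf R_+(y)/y^2\ge0$. The choice $z=xy/\theta$ gives
$$g(y)\ge e^2(1+x)^2(1-x)+x^2g(xy/\theta).$$
Iterating and summing the geometric series, we find $g(1)\ge e^2(1+x)$. That is,
$$\mathbb E\sum_{i>N}v_i\mathbf 1\{s_i=1\}\ge\tfrac12e^2(1+x)N^2-o(N^2). \tag{13}$$

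Now reverse the instance order and the output ranking, negate all signs, and exchange mistakes with correct predictions. This transformation preserves $K$, $K_0$, the noise bound and the law (9), and it negates $v$. The mirrored procedure therefore also has factor $c$. Applying (13) to it gives
$$-\mathbb E\sum_{i\le N}v_i\mathbf 1\{s_i=-1\}\ge\tfrac12e^2(1+x)N^2-o(N^2). \tag{14}$$

**Step 4: Noiseless labels.** Draw $s$ from (9) and let $H=\{i:s_i=1\}$, so that every sign is correct. In (10), take
$$J=\{i>N:s_i=1\},\qquad J'=\{i\le N:s_i=-1\}.$$
Then $\mathbb E(|J|-|J'|)^2=O(N)$. By (13), (14) and $K(\sigma,T)\ge0$,
$$\mathbb EK(\sigma,H)\ge e^2(1+x)N^2-o(N^2).$$
For the baseline, (10) gives $\mathbb EK_0=eN^2-O(N)$. Any factor at level 0 is therefore at least $e(1+x)$. $\square$
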